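# The narrowest Pareto Z-eigenvalue inclusion intervals for symmetric tensors of odd order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how narrow an interval can be if it contains the Pareto Z-eigenvalues of a nonzero symmetric tensor under both sign conventions in use. For even order it can be a point. For odd order $m\ge3$ and dimension $n\ge2$, we show that its least relative width $w(m,n)$ satisfies $\log(1/w(m,n))\asymp m\min\{1,(m/n)^{1/4}\}$, with absolute constants. We also show that $w(m,n)^{1/m}\to\sqrt2-1$ as $m/n\to\infty$. As an application, an odd order of size $n^{1/5}$ is necessary and sufficient for the existence of a symmetric tensor whose strict copositivity survives all perturbations of a fixed relative size in the spectral norm. For third-order strictly copositive symmetric tensors, the largest ratio of the two endpoints is asymptotic to $(6^6/(5^5n))^{1/4}$.

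**MSC:** 15A18; 15A69; 41A63; 90C33

**Keywords:** Tensor eigenvalue complementarity problems; Pareto Z-eigenvalue inclusion intervals; Strictly copositive tensors; Homogeneous polynomial approximation

## 1 Introduction

Let $\mathbb R^{[m,n]}$ be the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ with $m$ indices in $N=\{1,\dots,n\}$. For $x\in\mathbb R^n$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$
Following Yang, Wang, Wang and Hou [1], we call $\lambda\in\mathbb R$ a Pareto Z-eigenvalue of $\mathcal A$, and write $\lambda\in\sigma(\mathcal A)$, if some $x$ satisfies
$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad x^\top x=1.$$
The notion is due to Song and Qi [2] and extends the Pareto eigenvalues of matrices [3]. In [2] the vector in parentheses has the opposite sign, which produces the set $-\sigma(-\mathcal A)$. We treat the two conventions together.

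**Definition 1** For a symmetric tensor $\mathcal A\in\mathbb R^{[m,n]}$, let $I(\mathcal A)=[\lambda_{\min}(\mathcal A),\lambda_{\max}(\mathcal A)]$ be the smallest closed interval containing $\sigma(\mathcal A)\cup(-\sigma(-\mathcal A))$. If $\mathcal A\ne0$, its *relative width* is
$$w(\mathcal A)=\frac{\lambda_{\max}(\mathcal A)-\lambda_{\min}(\mathcal A)}{|\lambda_{\max}(\mathcal A)|+|\lambda_{\min}(\mathcal A)|}\in[0,1].$$
We denote by $w(m,n)$ the minimum of $w(\mathcal A)$ over all nonzero symmetric $\mathcal A\in\mathbb R^{[m,n]}$.

Zeng [4] computed Pareto Z-eigenvalues by semidefinite relaxations. Yang et al. [1] enclosed them in intervals built from the positive and negative entries, and Shao, Zhang and Song [5] recently gave further localization sets. The intervals of [1, Theorems 1 and 2] hold under both conventions, so they contain $I(\mathcal A)$. They also contain the origin, and the positive lower bound behind the copositivity test [1, Theorem 5] deteriorates as $n$ grows. One may ask whether such losses come from the estimates or are forced on every tensor. In other words, **how small is $w(m,n)$?**

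For even $m$, the form $(x^\top x)^{m/2}$ gives $w(m,n)=0$. For odd $m\ge3$ and $n\ge2$, we prove that
$$e^{-800L}\le w(m,n)\le e^{-L/10^6},\qquad\text{where } L=m\min\{1,(m/n)^{1/4}\}. \tag{1}$$
The numerical constants are not optimized. We obtain sharp constants at two ends of the range, namely for $m/n\to\infty$ and for $m=3$, $n\to\infty$.

We have not found this question in the literature. The closest work known to us is the following.

- Cao, He, Li and Wang [6] studied a different extremal ratio, that of the spectral and Frobenius norms of nonnegative tensors.
- Our problem is one of approximation by homogeneous polynomials, a subject surveyed in [7], but we need estimates that are uniform in the dimension. For $n=2$ it reduces to approximating the sign function on two intervals, for which Eremenko and Yuditskii [8] found exact asymptotics.
- Aaronson, Kothari, Kretschmer and Thaler [9] analyzed quantum approximate counting by averaging over normalized indicator vectors to obtain Laurent polynomials. The exponent $1/5$ occurs in their bounds, which concern indicator vectors of two given sizes and constant error. Our lower bound borrows this reduction and their substitution $\tau+1/\tau$. Our upper bound needs a different construction, since it must control all nonnegative unit vectors at once.

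The paper is arranged as follows. Section 2 determines the exponential rate of $w(m,n)$ for large order and proves (1). Section 3 applies the results to strict copositivity, settles the third-order case asymptotically, and bounds what tensors passing the test of [1] can achieve.

We close this section with some notation. From now on, $m\ge3$ is odd, $n\ge2$, and $L$ is as in (1). We write $u\asymp v$ if $u/v$ lies between two positive absolute constants. Put
$$S=\{x\in\mathbb R^n:x^\top x=1\},\qquad S_+=S\cap\mathbb R^n_+,\qquad \|\mathcal A\|=\max_{x\in S}|\mathcal Ax^m|.$$
The operations $[a]_\pm=\max\{0,\pm a\}$ act entrywise on vectors and tensors, and
$$R_i(\mathcal A)_\pm=\sum_{i_2,\dots,i_m\in N}[a_{ii_2\cdots i_m}]_\pm .$$

## 2 Relative width of Pareto Z-eigenvalue inclusion intervals

We begin with some known facts and elementary reductions, and then estimate $w(m,n)$ from both sides.

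**Lemma 1** (cf. [2]) *If $\mathcal A$ is symmetric, then $I(\mathcal A)=\{\mathcal Ax^m:x\in S_+\}$ and $\lambda_{\max}(\mathcal A)\in\sigma(\mathcal A)$.*

*Proof* Under either convention, an eigenpair satisfies $\lambda=\mathcal Ax^m$ with $x\in S_+$. Conversely, the Karush–Kuhn–Tucker conditions show that the maximum of $\pm\mathcal Ax^m$ on $S_+$ belongs to $\sigma(\pm\mathcal A)$. The set $S_+$ is compact and connected, so the claim follows. □

**Lemma 2** *Every odd real polynomial $f$ of degree at most $m$ agrees on $S$ with $\mathcal Ax^m$ for some symmetric $\mathcal A\in\mathbb R^{[m,n]}$. With $f$ ranging over these polynomials,*
$$w(m,n)=\min_f\max_{x\in S_+}|f(x)-1|.$$

*Proof* For the first claim, multiply the homogeneous part of degree $j$ by $(x^\top x)^{(m-j)/2}$. The second follows from Lemma 1 and the identity $w(\mathcal A)=\min_{c\in\mathbb R}\max_{\lambda\in I(\mathcal A)}|c\lambda-1|$. □

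**Lemma 3** (Markov, Bernstein, Chebyshev; see [10]) *Let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $[-1,1]$. Then $|p'(u)|\le\min\{d^2,d/\sqrt{1-u^2}\}$ for $|u|<1$, and $|p(v)|\le(v+\sqrt{v^2-1})^d$ for $v\ge1$.*

The substitution $v=(1+\gamma^2-2u^2)/(1-\gamma^2)$ shows that every even real polynomial $h(u)$ of degree at most $2d$ satisfies
$$\max_{[-1,1]}|h|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^d\max_{[\gamma,1]}|h|,\qquad0<\gamma<1. \tag{2}$$

The next lemma is the symmetrization of Minsky and Papert [11], in the normalized form used in [9].

**Lemma 4** *Let $\mathcal A\in\mathbb R^{[m,n]}$. There is an odd Laurent polynomial*
$$U(t)=t^{-m}\sum_{r=1}^{\min\{m,n\}}c_r\prod_{i=0}^{r-1}(t^2-i)$$
*such that, for each $k\in N$, the number $U(\sqrt k)$ is the mean of $\mathcal Ax^m$ over the vectors with $k$ entries $k^{-1/2}$ and all other entries zero. If $\mathcal A$ is nonnegative, then all $c_r\ge0$.*

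*Proof* A uniformly random $k$-subset of $N$ contains $r$ prescribed indices with probability $\prod_{i<r}(k-i)/(n-i)$. Apply this to each monomial, with $r$ the number of its distinct variables. □

These lemmas already determine the exponential rate when the order is much larger than the dimension.

**Theorem 1** *For odd $m\ge3$ and $n\ge2$,*
$$\frac1{3m^2}\le(1+\sqrt2)^m\,w(m,n)\le4\binom{m+n-1}{m}.$$
*In particular, $w(m,n)^{1/m}\to\sqrt2-1$ as $m/n\to\infty$.*

*Proof* Let $w=w(m,n)$, and let $f$ be optimal in Lemma 2. At the point
$$x=(\cos(\tfrac\pi4+\phi),\ \sin(\tfrac\pi4+\phi),\ 0,\dots,0),$$
$f$ is a trigonometric polynomial in $\phi$ with odd frequencies at most $m$. Its even part is $q(\cos\phi)$, where $q$ is an odd polynomial of degree at most $m$. Since $x\in S_+$ for $|\phi|\le\pi/4$, we have $|q-1|\le w$ on $[\gamma,1]$ with $\gamma=1/\sqrt2$.

Markov's inequality gives $|q'|\le2m^2w/(1-\gamma)$ on $[\gamma,1]$. Applying (2) to $q'$ and using $q(0)=0$, we get
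$$1-w\le q(\gamma)\le\frac{2\gamma m^2w}{1-\gamma}(1+\sqrt2)^{m-1}=2m^2(1+\sqrt2)^mw.$$
This proves the lower bound.

For the upper bound, let $\nu$ be the uniform probability measure on $S$. Let $K(u)=T_m(\sqrt2u)$, where $T_m$ is the Chebyshev polynomial. The number $B=\int|K(x^\top y)|\,d\nu(y)$ does not depend on $x\in S$. Define
$$\chi(y)=\operatorname{sgn}\big(\|[y]_+\|_2-\|[y]_-\|_2\big),\qquad f(x)=\frac1B\int\chi(y)K(x^\top y)\,d\nu(y).$$
Then $f$ is an odd polynomial of degree at most $m$.

Fix $x\in S_+$. If $x^\top y>1/\sqrt2$, then $\|[y]_+\|_2>1/\sqrt2$, so $\chi(y)K(x^\top y)=|K(x^\top y)|$. By oddness, the same equality holds if $x^\top y<-1/\sqrt2$. For all other $y$ we have $|K(x^\top y)|\le1$. Hence $|f(x)-1|\le2/B$.

We bound $B$ by a standard argument (cf. [12]). The forms of degree $m$ give a rotation-invariant subspace of $L^2(\nu)$ of dimension $D=\binom{m+n-1}m$. By invariance, the squares of an orthonormal basis sum to the constant $D$. Thus every $g$ in this subspace satisfies
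$$\|g\|_\infty^2\le D\|g\|_{L^2}^2\le D\|g\|_\infty\|g\|_{L^1}.$$
Taking $g(y)=K(x^\top y)$ gives $B\ge T_m(\sqrt2)/D\ge(1+\sqrt2)^m/(2D)$, which proves the upper bound. Finally, $D\le(e(m+n)/n)^n$, so $D^{1/m}\to1$ as $m/n\to\infty$. □

For large $n$ we use Lemma 4, and we must pass from integer to real values of $k$. The following lemma is a Laurent analogue of known bounds for polynomials at equispaced nodes [13]. Its proof uses the contour argument for sampling series with a Gaussian factor [14].

**Lemma 5** *Let $P(t)=\sum_{|j|\le m}p_jt^j$ satisfy $|P(\sqrt k)|\le1$ for all $k\in N$. Then $|P(\sqrt y)|\le5$ for all real $y$ with $44m\le y\le n/2$.*

*Proof* We may assume that $y$ is not an integer. Let $G(z)=P(\sqrt z)$ on the square $|\operatorname{Re}z-y|\le y/2$, $|\operatorname{Im}z|\le y/2$, with the principal root. On this square, $y/2\le|z|\le2y$.

We first bound $G$ crudely. Put $h=\lfloor y/(4m)\rfloor\ge y/(8m)$ and $t_i=\sqrt{(i+1)h}$ for $0\le i\le2m$. Then
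$$t_i\le\sqrt y,\qquad|t_i-t_j|\ge\frac{|i-j|\sqrt y}{16m},\qquad|\sqrt z-t_j|\le3\sqrt y.$$
Lagrange interpolation of the polynomial $t^mP(t)$ at these nodes yields
$$|G(z)|\le2^{m/2}\sum_{i=0}^{2m}\frac{(48m)^{2m}}{i!\,(2m-i)!}\le2^{m/2}(48e)^{2m}\le e^{11m}. \tag{3}$$

Now put $r=y/4\ge11m$ and $H(\zeta)=e^{-\zeta^2/r}(\sin\zeta)/\zeta$. Let $\Gamma$ be a rectangle around $y$ with horizontal sides on $\operatorname{Im}z=\pm r$, whose vertical sides pass through half-integers at distances from $y$ in $[r,r+1]$. It lies in the square and has length at most $9r$. By the residue theorem,
$$\frac1{2\pi i}\oint_\Gamma\frac{G(z)H(z-y)\sin\pi y}{(z-y)\sin\pi z}\,dz=G(y)+\sum_k(-1)^kG(k)H(k-y)\frac{\sin\pi y}{\pi(k-y)}. \tag{4}$$
Here $k$ runs over the integers inside $\Gamma$, all of which belong to $N$.

For $z=y+u+iv\in\Gamma$ we have $|\sin\pi z|\ge e^{\pi|v|}/4$, $|\sin(z-y)|\le e^{|v|}$, $|z-y|\ge r$ and $v^2/r\le|v|$. By (3), the integrand has modulus at most
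$$4r^{-2}\exp\big(11m-u^2/r-(\pi-2)|v|\big)\le4r^{-2}e^{11m-r}\le4r^{-2}.$$
So the left side of (4) has modulus less than 1. The $k$th summand has modulus at most $\min\{1,1/(\pi|k-y|^2)\}$, so the sum has modulus at most $2+\pi/3<4$. Therefore $|G(y)|\le5$. □

**Theorem 2** *For odd $m\ge3$ and $n\ge2$, we have $w(m,n)\ge e^{-800L}$.*

*Proof* Write $w=w(m,n)$. If $n\le13^4m$, then $L\ge m/13$, and Theorem 1 gives $w\ge e^{-3m}\ge e^{-39L}$. Assume therefore that $n>13^4m$, and set
$$\ell=\big\lfloor\sqrt{n/(88m)}\big\rfloor,\qquad k_0=44m\ell,\qquad\gamma=\frac2{\ell^{1/2}+\ell^{-1/2}}.$$
Then $\ell\ge18$ and $\ell\ge\frac1{10}\sqrt{n/m}$. Consequently,
$$\gamma\le\frac12,\qquad m\gamma\le7L,\qquad\Big(\frac{1+\gamma}{1-\gamma}\Big)^m\le e^{3m\gamma}\le e^{21L}. \tag{5}$$

Choose $\mathcal A$ with $|\mathcal Ax^m-1|\le w$ on $S_+$, and let $U$ be as in Lemma 4. Then $|U(\sqrt k)-1|\le w$ for $k\in N$. By Lemma 5, $|U(\sqrt y)-1|\le5w$ for $44m\le y\le44m\ell^2$.

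For odd $j$, $\tau^j+\tau^{-j}$ is an odd polynomial of degree $|j|$ in $\tau+\tau^{-1}$. Hence there is an odd polynomial $q$ of degree at most $m$ with
$$q\Big(\frac{\tau+\tau^{-1}}{\ell^{1/2}+\ell^{-1/2}}\Big)=\frac{U(\sqrt{k_0}\,\tau)+U(\sqrt{k_0}/\tau)}2.$$
Letting $\tau$ run over $[1,\ell^{1/2}]$, we obtain
$$|q-1|\le5w\ \text{ on }[\gamma,1],\qquad q(\gamma)=U(\sqrt{k_0})\ge1-w. \tag{6}$$
We distinguish two cases.

Case I: $L\ge1/200$. The even polynomial $1-q^2$ equals 1 at the origin. By (6), its modulus on $[\gamma,1]$ is at most $5w(2+5w)\le35w$. Now (2) and (5) give $1\le35we^{21L}$. Since $35\le e^{712L}$, we get $w\ge e^{-733L}$.

Case II: $L<1/200$. Applying (2) to $q^2$ gives $q^2\le36e^{21L}<49$ on $[-1,1]$. Bernstein's inequality then gives $|q'|\le9m$ on $[0,1/2]$. By (5) and (6),
$$1-w\le q(\gamma)\le9m\gamma\le63L<\tfrac12.$$
Thus $w\ge1-63L\ge e^{-126L}$. □

We next construct tensors that match Theorem 2. The idea is to attach to each $x_j^2$ a random sign that leans toward the sign of $x_j$. We add a linear term, apply a smoothed sign function to the sum, and truncate the Taylor series of the expectation.

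**Theorem 3** *For odd $m\ge3$ and $n\ge2$, there is a symmetric $\mathcal A\in\mathbb R^{[m,n]}$ with*
$$\|\mathcal A\|\le1\qquad\text{and}\qquad I(\mathcal A)\subseteq\big[1-e^{-L/10^6},\,1\big].$$

*Proof* By Lemmas 1 and 2, it suffices to find an odd polynomial $f$ of degree at most $m$ with $|f|\le1$ on $S$ and $f\ge1-e^{-L/10^6}$ on $S_+$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_jx_j^3\Big)\Big(\sum_jx_j\Big)\ge1,\qquad x\in S_+. \tag{7}$$
If $m<40$, take $f=\frac12(\sum_jx_j^3+n^{-1/2}\sum_jx_j)$. Then $|f|\le1$ on $S$, and (7) gives $f\ge n^{-1/4}\ge L/101$ on $S_+$, which suffices.

Assume now that $m>40$, and put
$$M=m/40,\qquad\delta=\min\{1,(M/n)^{1/4}\},\qquad\Lambda=\delta M\ge L/101.$$

*Step 1: an entire function.* Let $r=1$ if $\Lambda<192$, and $r=\lfloor\Lambda/64\rfloor$ otherwise. Define the error function and an integrated Jackson kernel by
$$b(\zeta)=\frac2{\sqrt\pi}\int_0^\zeta e^{-u^2}du,\qquad Q(y)=\frac1{B_r}\int_0^{y/4}\Big(\frac{\sin(u/r)}{u/r}\Big)^{2r}du,$$
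where $B_r$ is chosen so that $Q(+\infty)=1$. Both functions are odd and entire, and both have modulus less than 1 on $\mathbb R$. On $[0,3/2]$ the last integrand is at least $(1-u^2/(3r^2))^r\ge1-u^2/3$. Hence $B_r\ge9/8$, and $|Q'(y)|\le e^{|y|}$ for all $y\in\mathbb C$.

For $\zeta\in\mathbb C^n$ and $0\le\rho\le1$, set
$$F_\rho(\zeta)=\sum_{\xi\in\{-1,1\}^n}\ \prod_j\frac{1+\rho\xi_jb(\zeta_j)}2\ \cdot\ Q\Big(\sum_j(\xi_j\zeta_j^2+\rho\delta^2\zeta_j)\Big).$$
Replacing $\xi$ by $-\xi$ shows that $F_1$ is odd and $F_0=0$.

For $x\in S$, write $t=\sqrt Mx$ and
$$\mu=\sum_j\big(|b(t_j)|t_j^2+\delta^2|t_j|\big).$$
Since $\sum_jt_j^2=M$ and $\delta^2\sum_j|t_j|\le M$, we have $\mu\le2M$. Moreover,
$$F_1(t)=\mathbb E\,Q(Y),\qquad Y=\sum_j(\xi_jt_j^2+\delta^2t_j), \tag{8}$$
where the $\xi_j$ are independent random signs with means $b(t_j)$. In particular, $|F_1(t)|\le1$.

*Step 2: truncation.* Let $x\in S$ and $\zeta=zt$, where $z\in\mathbb C$ and $|z|=2$. We have
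$$|b(\zeta_j)|\le\tfrac2{\sqrt\pi}|\zeta_j|e^{|\zeta_j|^2},\qquad|b(t_j)|\ge\tfrac2{\sqrt\pi}|t_j|e^{-t_j^2}.$$
It follows that $|b(\zeta_j)|\le2e^{5M}|b(t_j)|$ and
$$\frac{|1+\rho b(\zeta_j)|+|1-\rho b(\zeta_j)|}2\le\sqrt{1+|b(\zeta_j)|^2}\le e^{2|\zeta_j|^2}.$$
So the product weights in $F_\rho(\zeta)$ have total modulus at most $e^{8M}$. The same holds when one index is omitted.

The derivative $\partial_\rho F_\rho(\zeta)$ has two kinds of terms.

- Differentiating $Q$ gives $\delta^2\sum_j\zeta_j$ times a weighted sum of values of $Q'$.
- Differentiating the $j$th weight gives $b(\zeta_j)$ times a weighted sum, over $(\xi_i)_{i\ne j}$, of differences $\frac12[Q(y+\zeta_j^2)-Q(y-\zeta_j^2)]$.

All arguments of $Q$ and $Q'$ lie in the disc of radius $6M$ about the origin, where $|Q'|\le e^{6M}$. Integrating over $\rho\in[0,1]$, we obtain
$$|F_1(zt)|\le e^{14M}\sum_j\big(\delta^2|\zeta_j|+|b(\zeta_j)||\zeta_j|^2\big)\le8e^{19M}\mu.$$

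Let $g$ be the Taylor polynomial of degree $m$ of $x\mapsto F_1(\sqrt Mx)$ at the origin. It is real and odd. Cauchy's estimates in $z$, together with $2^{-m}\le e^{-27M}$, $\mu\le2M$ and $16M\le e^{3M}$, give
$$|g(x)-F_1(t)|\le8e^{-8M}\mu\le e^{-5M}\min\{1,\mu\},\qquad x\in S. \tag{9}$$
Thus $f=g/(1+e^{-5M})$ satisfies $|f|\le1$ on $S$.

*Step 3: estimates on the orthant.* Let $x\in S_+$. For $u\ge0$, substituting $u+v$ for the variable in the tail integral gives $1-b(u)\le e^{-u^2}$. By concavity, $b(u)\ge\frac12\min\{u,1\}$. Hence
$$b(u)u^2+\delta^2u\ge\tfrac12\delta u^2.$$
This is immediate for $u\ge1$, and follows from the arithmetic–geometric mean inequality for $u\le1$. Summing over $u=t_j$ gives
$$\mu\ge\Lambda/2. \tag{10}$$

Write $b(t_j)=\tanh\beta_j$. The same tail bound gives $\beta_j\ge t_j^2/2$. With $v=t_j^2/4\le\beta_j/2$, we get
$$\mathbb E\,e^{-v\xi_j}=\frac{\cosh(\beta_j-v)}{\cosh\beta_j}=\exp\Big(-\int_0^v\tanh(\beta_j-u)\,du\Big)\le e^{-v\tanh(\beta_j/2)}\le e^{-vb(t_j)/2}.$$
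By independence,
$$\mathbb E\,e^{-Y/4}\le e^{-\mu/8}. \tag{11}$$
We finish by considering two cases.

Case I: $\Lambda<192$. Here $r=1$ and $B_1=\pi/2$. We claim that
$$\int_0^v\Big(\frac{\sin u}u\Big)^2du\ge1-e^{-v}\qquad\text{for all }v\in\mathbb R.$$
For $v\le0$, the integral is at least $v\ge1-e^{-v}$. For $0\le v\le3/2$, use $1-u^2/3\ge e^{-u}$ on $[0,3/2]$. For $v\ge3/2$, the integral is at least $9/8$. This proves the claim.

Now (8) and (11) give
$$F_1(t)\ge\frac2\pi(1-e^{-\mu/8})\ge\frac{\min\{1,\mu\}}{14}.$$
By (9) and (10),
$$f(x)\ge\frac{\min\{1,\mu\}}{16}\ge\frac\Lambda{3072}\ge1-e^{-\Lambda/3072}.$$

Case II: $\Lambda\ge192$. Here $r\ge3$ and $\Lambda/128\le r\le\Lambda/64$. By (10), (11) and the exponential Chebyshev inequality,
$$\mathbb P(Y<8r)\le e^{2r-\Lambda/16}\le4^{-r}.$$
For $y\ge8r$ we have $1-Q(y)\le\int_{2r}^\infty(r/u)^{2r}du\le2\cdot4^{-r}$. Hence $F_1(t)\ge1-4\cdot4^{-r}$. Since $e^{-5M}\le4^{-r}$, (9) yields
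$$f(x)\ge1-6\cdot4^{-r}\ge1-2^{-r}\ge1-e^{-\Lambda/200}.$$

In both cases, $\Lambda\ge L/101$ gives the required bound. □

Theorems 2 and 3, with Lemma 2, answer the question of the introduction.

**Corollary 1** *For all odd $m\ge3$ and all $n\ge2$, the inequalities (1) hold. In particular,*
$$\log\frac1{w(m,n)}\asymp\begin{cases}m^{5/4}n^{-1/4},&m\le n,\\ m,&m\ge n.\end{cases}$$

The following example explains why Definition 1 uses both sign conventions.

*Example 1* Let every entry of $\mathcal A\in\mathbb R^{[m,n]}$ be 1. An eigenpair satisfies $\lambda x_i\ge(\sum_jx_j)^{m-1}>0$ for all $i$. Thus $x>0$, and complementarity forces all $x_i$ to be equal. Hence $\sigma(\mathcal A)=\{n^{m/2}\}$ is a single point, whereas $I(\mathcal A)=[1,n^{m/2}]$.

## 3 Robustness of strict copositivity of tensors

A symmetric tensor $\mathcal A$ is strictly copositive if $\mathcal Ax^m>0$ on $S_+$, that is, if $\lambda_{\min}(\mathcal A)>0$. In that case, every symmetric perturbation of norm less than $\lambda_{\min}(\mathcal A)$ preserves strict copositivity. The perturbation $-\lambda_{\min}(\mathcal A)x^{\otimes m}$, with $x$ a minimizer on $S_+$, destroys it. So $\lambda_{\min}(\mathcal A)$ is exactly the margin of strict copositivity.

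Let $\kappa(m,n)$ be the maximum of $\lambda_{\min}(\mathcal A)/\lambda_{\max}(\mathcal A)$ over the strictly copositive symmetric tensors in $\mathbb R^{[m,n]}$.

**Theorem 4** *For odd $m\ge3$ and $n\ge2$, with the maximum taken over the same tensors,*
$$1-e^{-L/10^6}\le\max_{\mathcal A}\frac{\lambda_{\min}(\mathcal A)}{\|\mathcal A\|}\le\kappa(m,n)\le\tanh(400L).$$
*Hence both middle quantities are $\asymp\min\{1,m^{5/4}n^{-1/4}\}$. For fixed $\theta\in(0,1)$, the least odd order $m\ge3$ admitting a nonzero symmetric tensor with $\lambda_{\min}(\mathcal A)\ge\theta\|\mathcal A\|$ lies between two positive multiples of $n^{1/5}$, with factors depending only on $\theta$.*

*Proof* The first inequality follows from Theorem 3, and the second from $\lambda_{\max}(\mathcal A)\le\|\mathcal A\|$. With $w=w(m,n)$, we have
$$\kappa(m,n)=\frac{1-w}{1+w}=\tanh\Big(\frac12\log\frac1w\Big),$$
so the third follows from Theorem 2. The remaining claims follow from $L=\min\{m,m^{5/4}n^{-1/4}\}$. □

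For third-order tensors we can find the leading constant.

**Theorem 5** *Let $c=(6^6/5^5)^{1/4}=1.9657\ldots$. As $n\to\infty$,*
$$\kappa(3,n)=c\,n^{-1/4}+O(n^{-1/2}).$$

*Proof* Put $p=\sum_ix_i^3$ and $y=n^{-1/2}\sum_ix_i$.

For the upper bound, take an extremal tensor with $\lambda_{\max}=1$ and average its form over all permutations of the variables. The result $f$ satisfies $\kappa(3,n)\le f\le1$ on $S_+$. Being a permutation-invariant cubic form, it equals $\alpha p+\beta y+\eta y^3$ on $S$ for some real $\alpha,\beta,\eta$.

Let $0\le\phi\le\pi/2$, and evaluate $f$ at the vector with first entry $\cos\phi$ and all other entries $(n-1)^{-1/2}\sin\phi$. Uniformly in $\phi$,
$$f=\alpha\cos^3\phi+\beta\sin\phi\cos^2\phi+(\beta+\eta)\sin^3\phi+O\big((|\alpha|+|\beta|+|\eta|)n^{-1/2}\big).$$
The three functions of $\phi$ are linearly independent and $0\le f\le1$. Hence $\alpha,\beta,\eta$ are bounded for large $n$. The choice $\phi=\pi/2$ gives $\beta+\eta\ge-O(n^{-1/2})$. The choice $\sin^2\phi=1/6$ then gives
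$$\sqrt5\alpha+\beta\le\frac{6\sqrt6}5+O(n^{-1/2}).$$

Now take a vector in $S_+$ with exactly $k=\lceil\sqrt{n/5}\rceil$ nonzero entries, all equal. There $p=k^{-1/2}$ and $y=(k/n)^{1/2}$, so
$$\kappa(3,n)\le(5n)^{-1/4}(\sqrt5\alpha+\beta)+O(n^{-3/4})\le c\,n^{-1/4}+O(n^{-3/4}).$$

For the lower bound, take $\beta=3\sqrt6/5$ and $\alpha=\beta/\sqrt5$, so that $2\sqrt{\alpha\beta}=c$. Consider the odd cubic polynomial
$$f=\alpha p+\beta y(1-y^2)+c\,n^{-1/4}y.$$
On $S_+$ we have $0<y\le1$, and $py\ge n^{-1/2}$ by (7). The arithmetic–geometric mean inequality gives
$$f\ge c\,n^{-1/4}\big(\sqrt{1-y^2}+y\big)\ge c\,n^{-1/4}.$$

To bound $f$ from above, write $x_i=z_i+y/\sqrt n$. Then $\sum_iz_i=0$ and $\sum_iz_i^2=1-y^2$, so
$$p=\sum_iz_i^3+\frac{3y(1-y^2)+y^3}{\sqrt n}\le(1-y^2)^{3/2}+\frac3{\sqrt n}.$$
For $y<1$ and $\tau=y/\sqrt{1-y^2}$,
$$\alpha(1-y^2)^{3/2}+\beta y(1-y^2)=\alpha\,\frac{1+\sqrt5\tau}{(1+\tau^2)^{3/2}}.$$
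The derivative of the right side has the sign of $\sqrt5-3\tau-2\sqrt5\tau^2$. Its maximum over $\tau\ge0$ is therefore attained at $\tau=1/\sqrt5$, where it equals 1. Thus $f\le1+c\,n^{-1/4}+2n^{-1/2}$ on $S_+$. By Lemmas 1 and 2,
$$\kappa(3,n)\ge\frac{c\,n^{-1/4}}{1+c\,n^{-1/4}+2n^{-1/2}},$$
which completes the proof. □

The copositivity test of [1, Theorem 5] requires $a_{i\cdots i}\,n^{-(m-2)/2}>R_i(\mathcal A)_-$ for all $i\in N$. We show that the tensors passing this test, as well as all nonnegative tensors, obey a stronger restriction than that of Theorem 4.

**Theorem 6** *Let $\mathcal A\in\mathbb R^{[m,n]}$ be symmetric, with $m\ge3$ odd. Then*
$$\lambda_{\min}(\mathcal A)\le3m^{1/2}n^{-1/4}\Big(\lambda_{\max}(\mathcal A)+\max_{i\in N}R_i(\mathcal A)_-\Big).$$
*In particular, if $a_{i\cdots i}\ge R_i(\mathcal A)_-$ for all $i\in N$, then $\lambda_{\min}(\mathcal A)\le6m^{1/2}n^{-1/4}\lambda_{\max}(\mathcal A)$.*

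*Proof* Suppose first that $\mathcal A$ is nonnegative. We may assume $n\ge m^2$, since the claim is otherwise trivial. By Lemma 4,
$$U(\sqrt k)=\sum_{r=1}^mc_r\pi_r(k)k^{r-m/2},\qquad c_r\ge0,\qquad\pi_r(k)=\prod_{i=0}^{r-1}\Big(1-\frac ik\Big).$$
For $k\ge m^2$, each $\pi_r(k)$ is positive and nondecreasing in $k$. If $r<m/2$, then also $7/8\le\pi_r(k)\le1$. Since $m$ is odd, $|r-m/2|\ge1/2$ for every $r$.

Compare the terms with $r<m/2$ with their values at $m^2$, and the other terms with their values at $n$. For integers $m^2\le k\le n$ this gives
$$\lambda_{\min}(\mathcal A)\le U(\sqrt k)\le\frac{8m}{7\sqrt k}U(m)+\sqrt{\frac kn}\,U(\sqrt n)\le\Big(\frac{8m}{7\sqrt k}+\sqrt{\frac kn}\Big)\lambda_{\max}(\mathcal A).$$
The choice $k=\lceil m\sqrt n\rceil$ proves the claim, because $8/7+\sqrt2<3$.

For general $\mathcal A$, Lemma 1 gives
$$\lambda_{\min}(\mathcal A)\le\lambda_{\min}([\mathcal A]_+),\qquad\lambda_{\max}([\mathcal A]_+)\le\lambda_{\max}(\mathcal A)+\lambda_{\max}([\mathcal A]_-).$$
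By [1, Theorem 2], every $\lambda\in\sigma(\mathcal B)$ satisfies $|\lambda|\le\max_i\max\{R_i(\mathcal B)_+,R_i(\mathcal B)_-\}$. With $\mathcal B=[\mathcal A]_-$, this gives $\lambda_{\max}([\mathcal A]_-)\le\max_iR_i(\mathcal A)_-$, and the first inequality follows. The second follows from $a_{i\cdots i}\le\lambda_{\max}(\mathcal A)$. □

Thus, among strictly copositive tensors in these two classes, keeping $\lambda_{\min}/\lambda_{\max}$ above a fixed positive constant requires an odd order at least proportional to $n^{1/2}$. Without that restriction, order proportional to $n^{1/5}$ is enough. For fixed order, the next example shows that the power of $n$ in Theorem 6 cannot be improved.

*Example 2* Let $\mathcal A$ be the nonnegative symmetric tensor with
$$\mathcal Ax^m=(x^\top x)^{(m-3)/2}\Big(\sum_ix_i^3+n^{-1/2}(x^\top x)\sum_ix_i\Big).$$
By (7), $I(\mathcal A)\subseteq[2n^{-1/4},2]$. Hence $\lambda_{\min}(\mathcal A)\ge n^{-1/4}\lambda_{\max}(\mathcal A)$.

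## 4 Conclusion

For symmetric tensors of odd order, we determined $\log(1/w(m,n))$ up to absolute constants, where $w(m,n)$ is the least relative width of an interval containing the Pareto Z-eigenvalues under both sign conventions. We obtained sharp constants for $m/n\to\infty$ and for $m=3$, $n\to\infty$. In each fixed odd order, the best possible relative margin of strict copositivity decays like $n^{-1/4}$, so no sharper localization theorem can remove the dependence on the dimension. We have not determined the leading constant for fixed $m\ge5$, nor whether the order $n^{1/2}$ required by Theorem 6 is also sufficient for nonnegative tensors.
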